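# Sharp regularity threshold for linear statistics of 1d short-range Riesz gases in confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles on a line, held by a harmonic trap at fixed temperature and repelling through $|x|^{-k}$ with $k>1$. Kethepalli *et al.* predicted that every linear statistic $\sum_i r(y_i)$ of the rescaled positions is Gaussian, with a variance proportional to $N^{\nu_k}$, $\nu_k=(2-k)/(2+k)$. For test functions supported inside the bulk, we determine the exact Sobolev regularity that guarantees this. The prediction holds on $H^{s_k}$, where
$$s_k=\min\Big\{\frac{2k}{k+2},\ \frac{7k+2}{6k+4}\Big\}.$$
It fails once the Sobolev weight is multiplied by any factor tending to zero. The enlarged space contains a single continuous function whose standardized statistic has every law of mean zero and variance one as a subsequential limit. We also find, up to constants, the largest variance over bulk-supported Hölder functions of each exponent in $(0,1)$. For small exponents we construct a fixed function whose variance exceeds the prediction by a power of $N$ for all large $N$.

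## 1. Introduction

The fluctuations of a many-particle system are commonly probed by summing a one-body observable over all particles. In repulsive gases such linear statistics fluctuate much less than for independent particles, and their variance can often be read off a coarse-grained field theory. Since that theory ignores the discreteness of the particles, one has to ask how rough the observable may be.

For log-gases, Johansson [2] conjectured that the central limit theorem needs nothing beyond finiteness of the limiting variance, which is an $H^{1/2}$ condition. Lambert [3] found an obstruction in the circular ensemble with $\beta=4$. Zhang [4] recently proved the theorem for bulk functions in $H^{1/2+\epsilon}$ in the Gaussian ensembles with $\beta\le2$, and reports counterexamples for $\beta>4$.

For long-range Riesz gases, covariance formulas are studied in Refs. [5, 6] and central limit theorems are proved in Refs. [7, 8]. Boursier's theorem [7] allows jumps and power singularities. For short-range gases, a large deviation principle is proved in Ref. [9] at temperatures where energy and entropy are comparable.

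Here we study the Boltzmann distribution proportional to $e^{-\beta\tilde E_k}$, with
$$\tilde E_k=\sum_{i=1}^N\frac{x_i^2}{2}+J\sum_{i<j}|x_i-x_j|^{-k},\tag{1}$$
where $k>1$ and $J,\beta>0$ are fixed. Put $\alpha_k=k/(k+2)$ and $y_i=x_i/N^{\alpha_k}$. In their work on counting statistics, Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [1] argued that $S_N(r)=\sum_i r(y_i)$ is Gaussian with
$$\operatorname{Var}S_N(r)\simeq\frac{N^{\nu_k}}{\beta}\,\sigma_r^2,\qquad \nu_k=\frac{2-k}{2+k}.\tag{2}$$
The constant $\sigma_r^2$ contains no derivative of $r$, and Eq. (2) is proposed there for arbitrary $r$. It is obtained by expanding a large deviation function around its minimum. Le Doussal and Schehr [10] extended the calculation to higher cumulants, and pointed out that the passage from large deviations to cumulants is an unproved assumption.

We determine how far Eq. (2) extends. It requires more than two thirds of a derivative in the Sobolev scale for every $k>1$, and more than one derivative for $k>2$. The obstruction is the local crystalline order of the gas. Such order is familiar from harmonic chains [12], and has been studied for the Riesz gas on a circle in the harmonic approximation [13]. Our proofs concern the full measure defined by Eq. (1).

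Section 2 collects notation and basic estimates, and Section 3 states the results. Section 4 proves the Gaussian law and the upper bounds. The examples are constructed in Sections 5 and 6, and Section 7 lists what remains open. Two longer proofs are in the appendices.

## 2. Relevant properties of the gas and notations

The limiting density is [11]
$$\rho_0(y)=A_k(l_0^2-y^2)^{1/k},\quad |y|\le l_0,\qquad A_k=\big(2J(k+1)\zeta(k)\big)^{-1/k},$$
with $l_0$ fixed by normalization. Let $Y:[0,1]\to[-l_0,l_0]$ be its quantile function. The constant of Ref. [1] is
$$\sigma_r^2=\int_{-l_0}^{l_0}(r-\bar r)^2\chi\,dy,\qquad \chi=\frac{\rho_0^{1-k}}{Jk(k+1)\zeta(k)},\qquad \bar r=\frac{\int r\chi}{\int\chi}.\tag{3}$$

We fix a compact interval $I\subset(-l_0,l_0)$ of positive length. Throughout, $N$ is large, $c$ and $C$ are positive constants independent of $N$, and $A\asymp B$ means $cB\le A\le CB$. Thermal averages are written $\langle\cdot\rangle$.

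*Microscopic variables:* Order the particles and set $z_i=Ny_i$ and $g_i=z_{i+1}-z_i$. The Boltzmann weight becomes $e^{-\Gamma\mathcal E}$, with
$$\mathcal E(z)=\sum_i\frac{z_i^2}{2N^2}+\sum_{i<j}v(z_j-z_i),\qquad v(t)=Jt^{-k},\qquad \Gamma=\beta N^{2\alpha_k}.\tag{4}$$
This energy is strictly convex on the ordered configurations. We denote its minimizer by $z^*$ and the corresponding gaps by $g_i^*$. The relevant scales are
$$\Delta^2=\frac N\Gamma=\frac{N^{\nu_k}}\beta,\qquad R=\frac N{\sqrt\Gamma},\qquad (\ell,\tau)=\begin{cases}(\Gamma,1),&k<2,\\ (N,1),&k=2,\\ (N,\Delta),&k>2.\end{cases}\tag{5}$$
Since $k>1$, we have $N^2=o(\Gamma^3)$, and therefore
$$R=o(\ell),\qquad \Delta^4=o(\ell).\tag{6}$$

*Rigidity:* Let $p_i=\min(i,N-i)/N$ and $a_i=p_i^{-1/(k+1)}$. An index belongs to the *bulk* if $p_i\ge\delta$. Unless stated otherwise, $\delta>0$ is fixed so that $I\subset(Y(2\delta),Y(1-2\delta))$. The following lemma is proved in Appendix A.

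**Lemma 1.** *There is an event $\Omega$ with $\mathrm{Prob}(\Omega^c)\le e^{-N^c}$ such that, both on $\Omega$ and at $z^*$,*
$$\max_i|z_i|\le CN,\qquad ca_i\le g_i\le Ca_i\quad(1\le i<N).\tag{7}$$
*Moreover $\sum_{i\le m<j}(z_j^*-z_i^*)^{-k-1}\le Cp_m$ for all $m$, and each moment of $|z_i|$ and of $1/g_i$ is bounded by a power of $N$. For every fixed $\delta\in(0,1/2)$,*
$$\sum_{\rm bulk}(g_{i+1}^*-g_i^*)^2\le \frac CN,\tag{8}$$
$$\sum_{\rm bulk}(g_i-g_i^*)^2\le C\Delta^2\quad\text{and}\quad\max_{\rm bulk}|z_i-z_i^*|\le CR\qquad\text{on }\Omega.\tag{9}$$
*Finally, $z_i^*/N-Y(i/N)\to0$ and $g_i^*\rho_0(Y(i/N))\to1$ uniformly in the bulk.*

By these moment bounds and the Cauchy–Schwarz inequality, $\Omega^c$ contributes less than any power of $N$ to the averages below. We omit such terms. The weight $e^{-\Gamma\mathcal E}$, extended by zero, is a Schwartz function on $\mathbb R^N$, so integrations by parts produce no boundary terms.

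*Variance inequalities:* The Brascamp–Lieb inequality [14] applies to a density proportional to $e^{-V}$ on an open convex set with $\nabla^2V>0$. It states that $\operatorname{Var}F\le\langle\nabla F\cdot(\nabla^2V)^{-1}\nabla F\rangle$. Since $\nabla^2\mathcal E\ge N^{-2}$,
$$\operatorname{Var}S_N(r)\le\Gamma^{-1}\langle S_N(r'^2)\rangle\le\Delta^2\|r'\|_\infty^2.\tag{10}$$

We also use it in gap variables, as in Ref. [7]. Let $B_m=\sum_{i\le m}\partial_iF$. For $u\in\mathbb R^N$ with arithmetic mean $\bar u$,
$$\nabla F\cdot u=B_N\bar u-\sum_{m<N}\Big(B_m-\frac mNB_N\Big)(u_{m+1}-u_m),$$
$$u\cdot\nabla^2\mathcal E\,u\ge\frac{\bar u^2}N+\sum_{m<N}v''(g_m)(u_{m+1}-u_m)^2.$$
On $\Omega$ we have $1/v''(g_m)\le Cp_m^{-2}$. Hence
$$\operatorname{Var}F\le\frac C\Gamma\Big\langle\mathbf 1_\Omega\Big[NB_N^2+\sum_{m<N}p_m^{-2}\Big(B_m-\frac mNB_N\Big)^2\Big]\Big\rangle.\tag{11}$$
If $F$ depends only on bulk particles, the square bracket is at most $C(NB_N^2+\sum_{\rm bulk}B_m^2)$. In particular, for bulk indices,
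$$\operatorname{Var}z_i\le C\Delta^2,\qquad\operatorname{Var}(z_i-z_j)\le C|i-j|/\Gamma.\tag{12}$$

*Centre of mass:* The mean position $\bar z$ is a centred Gaussian of variance $\Delta^2$, independent of the gaps. Let $\varrho(z)$ be the one-point density of the $z_i$, of total mass $N$. Conditioning on the gaps, which exceed $c$ outside a negligible event, gives
$$\varrho\le C/\tau,\qquad\int_n^{n+1}\varrho\le C\quad(n\in\mathbb Z).\tag{13}$$

## 3. Summary of the main results

All statements hold for fixed $k>1$ and $J,\beta>0$. We use the norm $\|r\|_{H^s}^2=\int(1+q^2)^s|\hat r(q)|^2dq$ and define
$$s_k=\begin{cases}\dfrac{2k}{k+2},&1<k\le2,\\[2mm]\dfrac{7k+2}{6k+4},&k\ge2.\end{cases}\tag{14}$$
This exponent increases from $2/3$ to $7/6$, and equals $1$ for the Calogero–Moser model $k=2$.

*Range of validity:* The prediction is correct down to and including the exponent $s_k$.

**Theorem 1.** *For all $r\in H^{s_k}$ supported in $I$,*
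$$\operatorname{Var}S_N(r)\le CN^{\nu_k}\|r\|^2_{H^{s_k}}.\tag{15}$$
*If $r$ is the sum of such a function and a $C^1$ function with bounded derivative, then $\Delta^{-2}\operatorname{Var}S_N(r)\to\sigma_r^2$. Moreover, $(S_N(r)-\langle S_N(r)\rangle)/\Delta$ converges in law to a centred Gaussian of variance $\sigma_r^2$.*

*Optimality:* Any weakening of the Sobolev weight by a vanishing factor destroys both the variance scaling and the Gaussian law.

**Theorem 2.** *Let $\omega$ be a bounded positive measurable function with $\omega(q)\to0$ as $|q|\to\infty$. There is a continuous function $r$, supported in $I$ and independent of $N$, with*
$$\|r\|_\omega^2:=\int(1+q^2)^{s_k}\omega(q)|\hat r(q)|^2dq<\infty$$
*and the following property. For every probability law $\pi$ of mean zero and variance one, there is a sequence $N\to\infty$ along which*
$$\frac{\operatorname{Var}S_N(r)}{N^{\nu_k}}\to\infty\qquad\text{and}\qquad\frac{S_N(r)-\langle S_N(r)\rangle}{\sqrt{\operatorname{Var}S_N(r)}}\to\pi\ \text{ in law}.$$

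With $\omega(q)=1/\log(e+|q|)$, this function lies in $H^s$ for all $s<s_k$. Being bounded, it has a finite $\sigma_r^2$.

*Largest possible variance:* For $0<\gamma<1$, let $\mathcal C^\gamma$ be the set of functions supported in $I$ with $|r(y)-r(y')|\le|y-y'|^\gamma$. Define
$$\mu_k(\gamma)=\begin{cases}\dfrac{3k+2}{k+2}-2\gamma,&1<k\le2,\\[2mm]2-\dfrac{3k+2}{k+2}\,\gamma,&k\ge2,\end{cases}\qquad\quad\gamma_k=\min\Big\{1,\frac{2k}{k+2}\Big\}.\tag{16}$$
Then $\mu_k(\gamma)>\nu_k$ exactly when $\gamma<\gamma_k$.

**Theorem 3.** *For $0<\gamma<1$,*
$$\sup_{r\in\mathcal C^\gamma}\operatorname{Var}S_N(r)\asymp N^{\max\{\nu_k,\ \mu_k(\gamma)\}}.$$
*If $\gamma<\gamma_k$, a single $r\in\mathcal C^\gamma$ attains this order along a subsequence.*

Thus for $k\ge2$ no Hölder exponent below $1$ suffices for Eq. (2). For small $\gamma$ we have $\mu_k(\gamma)>1$, so the variance can even exceed that of independent particles.

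*Failure at every size:* For rougher functions the failure is not confined to subsequences.

**Theorem 4.** *For $0<\gamma<1$ there is $r\in\mathcal C^\gamma$ with*
$$\liminf_{N\to\infty}\frac{\log\operatorname{Var}S_N(r)}{\log N}\ge\mu_k(\gamma)-\gamma_k.$$
*The right side exceeds $\nu_k$ when $\gamma<\min\{k/(k+2),\,2k/(3k+2)\}$.*

*Origin of the exponents:* The following picture guides the proofs. About $\ell$ consecutive particles move together as a piece of crystal, and their common position modulo the lattice spacing spreads over a fraction $\tau$ of that spacing. A comb with $\ell$ teeth of width $\tau/N$ and height $\Delta/\ell$ therefore fluctuates by $\Delta$, as much as a smooth function of order one. The exponent $s_k$ is the one at which this comb has Sobolev norm of order one. Indeed, direct substitution gives
$$\frac{\Delta^2}{\ell}\Big(\frac N\tau\Big)^{2s_k-1}\asymp1,\qquad N\ell\Big(\frac\tau N\Big)^{2\gamma}\asymp N^{\mu_k(\gamma)},\qquad\ell\asymp N^{\gamma_k}.\tag{17}$$

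## 4. Derivation of the Gaussian law and the upper bounds

*Smooth test functions:* Let $r\in C^1$ have bounded derivative. We follow the usual combination of integration by parts and Stein's method [2, 7, 15]. Define $\psi$ by
$$\rho_0(y)\psi(y)=-\int_{-l_0}^y(r-\bar r)\chi\,dy'.$$
The substitution $y'=-l_0+t(y+l_0)$ cancels the factor $(y+l_0)^{1/k}$ in $\rho_0$, so $\psi$ is $C^1$ up to $-l_0$. The same holds at $l_0$, because the full integral vanishes. Extend $\psi$ to a compactly supported $C^1$ function on $\mathbb R$.

From $\rho_0'=-y\chi$ we get $\rho_0^2\psi'/\chi=\rho_0(y\psi-r+\bar r)$. The right side vanishes at $\pm l_0$ and has derivative $(\psi-r')\rho_0$. Hence
$$\int_{-l_0}^y(r'-\psi)\rho_0+Jk(k+1)\zeta(k)\,\rho_0(y)^{k+1}\psi'(y)=0,\qquad|y|\le l_0.\tag{18}$$
An integration by parts also gives $\int\psi r'\rho_0=\sigma_r^2$.

Put $\Psi_i=N\psi(z_i^*/N)$ and $U=\Psi\cdot\nabla\mathcal E$. We claim that
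$$\operatorname{Var}\big(S_N(r)-U\big)=o(\Delta^2).\tag{19}$$
For $F=S_N(r)-U$, the partial sums in Eq. (11) are
$$B_m=\frac1N\sum_{i\le m}\big[r'(y_i)-\psi(z_i^*/N)\big]+\sum_{i\le m<j}v''(z_j-z_i)(\Psi_j-\Psi_i).$$
On $\Omega$ we have $z_j-z_i\asymp z_j^*-z_i^*$, so each term of the double sum is $O((z_j^*-z_i^*)^{-k-1})$. Lemma 1 then gives $|B_m-mB_N/N|\le Cp_m$. For any $\delta$, the indices outside the bulk therefore contribute at most $C\delta N$ to the bracket in Eq. (11), with $C$ independent of $\delta$.

By Lemma 1, the first sum in $B_m$ differs by $o(1)$ from the integral in Eq. (18) at $y=Y(m/N)$, uniformly on $\Omega$. In particular $B_N=o(1)$.

In the double sum, the pairs with $j-i>D$ contribute $O(D^{1-k})$. Fix $D$ and $\epsilon>0$. By Eq. (9), all but $O(\Delta^2)=o(N)$ bulk indices $m$ satisfy $|g_j-g_j^*|\le\epsilon$ for $|j-m|\le D$. For these $m$, the $d$ pairs with $j-i=d\le D$ contribute
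$$Jk(k+1)\,d^{-k}\rho_0(y)^{k+1}\psi'(y)+O(\epsilon)+o(1).$$
Now let $N\to\infty$, $\epsilon\to0$, $D\to\infty$ and $\delta\to0$, in this order. By Eq. (18), the bracket in Eq. (11) is $o(N)$ uniformly on $\Omega$. This proves Eq. (19).

Integration by parts gives $\langle UG\rangle=\Gamma^{-1}\langle\Psi\cdot\nabla G\rangle$, and in particular $\langle U\rangle=0$. On $\Omega$ we have $\Psi\cdot\nabla S_N(r)=N(\sigma_r^2+o(1))$. Let $X=(S_N(r)-\langle S_N(r)\rangle)/\Delta$, whose variance is bounded by Eq. (10). Equation (19) now yields
$$\langle X^2\rangle=\sigma_r^2+o(1),\qquad\frac{d}{dt}\langle e^{\mathrm itX}\rangle=-t\sigma_r^2\langle e^{\mathrm itX}\rangle+o(1),$$
locally uniformly in $t$. This proves Theorem 1 for smooth $r$.

*Fractional Sobolev inequalities:* For a unit interval $Q$, let $\bar h_Q$ be the mean of $h$ on $Q$, and put
$$[h]_{t,Q}^2=\iint_{Q^2}\frac{|h(x)-h(x')|^2}{|x-x'|^{1+2t}}\,dx\,dx'.$$
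The norm of $h-\bar h_Q$ is at most $C[h]_{t,Q}$ in $L^{2/(1-2t)}(Q)$ if $0<t<1/2$, and in $L^\infty(Q)$ if $1/2<t<1$ [19]. By scaling,
$$\sum_n[h(\cdot/N)]^2_{t,[n,n+1]}\le CN^{1-2t}\|h\|_{H^t}^2.$$

*Rough test functions, $1<k<2$:* The main estimate is the following, proved in Appendix B.

**Lemma 2.** *Let $1<k<2$, and let $r$ be continuous and supported in $I$. Let $o_n$ be the oscillation of $r$ on $[n/N,(n+1)/N]$. Then, with $C$ independent of $r$,*
$$\operatorname{Var}S_N(r)\le C\Big(\Delta^2\|r\|_2^2+\Gamma\sum_no_n^2\Big).\tag{20}$$

Since $1/2<s_k<1$, we have $\sum o_n^2\le CN^{1-2s_k}\|r\|^2_{H^{s_k}}$. By Eq. (17), $\Gamma N^{1-2s_k}\asymp\Delta^2$, and Eq. (15) follows. For $r\in\mathcal C^\gamma$ we have $\sum o_n^2\le CN^{1-2\gamma}$, which gives the upper bound in Theorem 3.

*Rough test functions, $k\ge2$:* By approximation, the first inequality in Eq. (10) holds for $r\in H^1$. It reads
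$$\operatorname{Var}S_N(r)\le\Gamma^{-1}\int h^2\varrho,\qquad h(z)=r'(z/N).$$
For $k=2$, Eq. (15) follows at once from $\varrho\le C$.

For $k>2$, put $t=s_k-1\in(0,1/6)$. On each $Q=[n,n+1]$, Eq. (13) gives $\|\varrho\|_{L^{1/(2t)}(Q)}\le C\tau^{2t-1}$. By Hölder's inequality,
$$\int_Qh^2\varrho\le C\bar h_Q^2+C\tau^{2t-1}[h]^2_{t,Q}.$$
Summing over $Q$, we find
$$\int h^2\varrho\le C\big(N+(N/\tau)^{3-2s_k}\big)\|r\|^2_{H^{s_k}}.$$
By Eq. (17), $(N/\tau)^{3-2s_k}\asymp N$, and Eq. (15) follows.

For $r\in\mathcal C^\gamma$ and $k\ge2$, mollify $r$ at scale $w=\Delta/N$. The smooth part has derivative $O(w^{\gamma-1})$ and the remainder is $O(w^\gamma)$. By Eq. (10), the standard deviation of $S_N(r)$ is at most
$$C\Delta w^{\gamma-1}+CNw^\gamma\le CN^{\mu_k(\gamma)/2}.$$
This completes the upper bound in Theorem 3.

*End of the proof of Theorem 1:* Mollify the rough part of $r$. The mollified functions converge in $H^{s_k}$, hence uniformly, so their constants in Eq. (3) converge to $\sigma_r^2$. By Eq. (15) on a slightly larger interval, the error in $X$ tends to zero in $L^2$, uniformly in $N$. Both conclusions therefore pass from the smooth case to $r$. ∎

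## 5. Resonant linear statistics

Let $m_i=\langle z_i\rangle$, $\bar g_i=m_{i+1}-m_i$ and $\xi_i=z_i-m_i$. By Lemma 1, in the bulk we have $\bar g_i\asymp1$, and $|\xi_i|\le CR$ on $\Omega$. Jensen's inequality gives $\sum_{\rm bulk}(\bar g_i-g_i^*)^2\le C\Delta^2$.

*Combs:* Fix $t_1<t_2$ such that $Y([t_1,t_2])$ lies in the interior of $I$, and let $0<\epsilon<(t_2-t_1)/2$. A *block* is a set
$$\mathcal B=\{b,\dots,b+L-1\}\subset[t_1N,t_2N],\qquad L=\lfloor\epsilon\ell\rfloor.$$
A *tooth* is a smooth real function $\phi$, compactly supported in $(0,1)$ if $k\le2$ and in $\mathbb R$ if $k>2$. Define the comb $h_{\mathcal B}$ and the phase $\Theta_b$ by
$$h_{\mathcal B}(y)=\sum_{n\in\mathcal B}\phi\Big(\frac{Ny-m_n}{w_n}\Big),\qquad(w_n,\Theta_b)=\begin{cases}(\bar g_n,\ \xi_b/g_b^*\bmod1),&k\le2,\\ (\Delta,\ \xi_b/\Delta),&k>2.\end{cases}\tag{21}$$
For large $N$ the summands have disjoint supports contained in $I$, and $w_n\asymp\tau$. The next lemma says that all teeth of a comb see nearly the same phase.

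**Lemma 3.** *For fixed $\phi$ and $\epsilon$, uniformly over blocks,*
$$\Big\langle\big(L^{-1}S_N(h_{\mathcal B})-\phi(\Theta_b)\big)^2\Big\rangle\le C_\phi\sqrt\epsilon+o(1),\tag{22}$$
*where $C_\phi$ does not depend on $\epsilon$. The laws of $\Theta_b$ are tight. Their densities are at most $C$ everywhere and at least $c$ on $(0,1)$.*

*Proof.* The variable $\xi_b$ is the sum of the Gaussian $\bar z$ and an independent centred variable of variance at most $C\Delta^2$. Since $\Delta\ge c$ when $k\le2$, this gives the assertions about $\Theta_b$ in both cases.

On $\Omega$, both terms inside the square in Eq. (22) are bounded by $C_\phi$. It therefore suffices to estimate the first absolute moment of their difference. By Eq. (12),
$$\langle|\xi_i-\xi_b|\rangle\le C\sqrt{L/\Gamma}\le C\tau\sqrt\epsilon,\qquad i\in\mathcal B.\tag{23}$$

Suppose $k>2$. On $\Omega$ only bulk particles meet the comb. A bulk particle with $|\xi_i|$ below a small constant contributes exactly $\phi(\xi_i/\Delta)\mathbf 1_{i\in\mathcal B}$. By Eq. (12), the expected number of other bulk particles is $O(N\Delta^2)=o(L)$. Equation (23) completes this case.

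Suppose $k\le2$. Extend $\phi$ with period $1$, and let $\theta$ be piecewise linear with $\theta(m_n)=n$. In the variable $z=Ny$, the comb equals $\phi(\theta(z))$ on $[m_b,m_{b+L}]$ and vanishes elsewhere. Thus, on $\Omega$,
$$S_N(h_{\mathcal B})=\sum_{i\in\mathcal B}\phi\big(\theta(z_i)-i\big)+O(R),$$
where $R=o(L)$. Furthermore,
$$\Big|\theta(z_i)-i-\frac{\xi_b}{g_b^*}\Big|\le C|\xi_i-\xi_b|+\Big|\int_{m_i}^{m_i+\xi_b}\Big(\theta'-\frac1{g_b^*}\Big)\Big|.$$
The first term is controlled by Eq. (23). Each point lies in at most $C(1+|\xi_b|)$ of the integration intervals. The average of the second term over $i\in\mathcal B$ is therefore at most
$$\frac{C(1+|\xi_b|)}L\sum_{\operatorname{dist}(n,\mathcal B)\le CR}|\bar g_n-g_b^*|\le C(1+|\xi_b|)\Big(\frac\Delta{\sqrt L}+\sqrt{\frac LN}\Big).$$
Here we applied Cauchy–Schwarz to $\bar g_n-g_n^*$, and Eq. (8) to $g_n^*-g_b^*$. Since $\langle1+|\xi_b|\rangle\le C\Delta$, the expectation is at most $C\Delta^2/\sqrt L+C\sqrt\epsilon$. The first term tends to zero by Eq. (6). ∎

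*Lower bound in Theorem 3:* The bound $cN^{\nu_k}$ follows from Theorem 1. For the other bound, fix a nonzero tooth supported in $(0,1)$. Lemma 3 gives $\operatorname{Var}\phi(\Theta_b)\ge c$. For a small fixed $\epsilon$, it follows that $\operatorname{Var}S_N(h_{\mathcal B})\ge c\ell^2$ for every block.

Take at least $cN/\ell$ disjoint blocks and form
$$r_N=\lambda_N^{-\gamma}\sum_{\mathcal B}\pm h_{\mathcal B},\qquad\lambda_N=N/\tau.$$
Averaging over independent signs removes the covariances between blocks. By Eq. (17), some choice of signs therefore gives
$$\operatorname{Var}S_N(r_N)\ge cN\ell\lambda_N^{-2\gamma}\asymp N^{\mu_k(\gamma)}.$$
We have $\|r_N\|_\infty\le C\lambda_N^{-\gamma}$ and $\|r_N'\|_\infty\le C\lambda_N^{1-\gamma}$, so a fixed multiple of $r_N$ lies in $\mathcal C^\gamma$.

For $\gamma<\gamma_k$, put $r=\sum_jr_{N_j}$ with $\lambda_{N_{j+1}}\ge2\lambda_{N_j}$. This function is $\gamma$-Hölder, because $\sum_j\lambda_{N_j}^{-\gamma}\min(1,\lambda_{N_j}t)\le Ct^\gamma$. At $N=N_j$, the terms other than $r_{N_j}$ contribute a standard deviation of at most
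$$\Delta\sum_{i<j}\|r_{N_i}'\|_\infty+N_j\sum_{i>j}\|r_{N_i}\|_\infty.$$
Since $\nu_k<\mu_k(\gamma)$, this is $o(N_j^{\mu_k(\gamma)/2})$ if the $N_j$ grow fast enough. A fixed multiple of $r$ is the required function. ∎

*Proof of Theorem 2:* The construction is in the spirit of Doeblin's universal laws [18]. Take $b=\lceil t_1N\rceil$, and restrict $N$ to a subsequence along which $\Theta_b$ converges in law to some $\Theta$.

The limit has a bounded density, so every law is that of a measurable function of $\Theta$. Teeth are dense in $L^2$ of the law of $\Theta$. Hence every law of finite variance is approximated by laws of $\phi(\Theta)$ in the quadratic Wasserstein distance $W_2$.

Choose a sequence $\pi_j$ of laws of mean zero and variance one that has every such law as a $W_2$ limit point. By Lemma 3, we can choose a tooth $\phi_j$ and then $\epsilon_j$ so that the function
$$u_{j,N}=(\Delta/L)\,h_{\mathcal B}$$
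satisfies, for all large $N$ in the subsequence,
$$W_2\big(\text{law of }S_N(u_{j,N})/\Delta,\ \pi_j\big)\le1/j.\tag{24}$$

The summands of the comb have disjoint supports, so $\|h_{\mathcal B}\|^2_{H^s}\le C_jL(N/\tau)^{2s-1}$ for $s=0$ and $s=2$. By interpolation this also holds for $s=s_k$. Equation (17) then gives
$$\|u_{j,N}\|_{H^{s_k}}\le C_j,\qquad\|u_{j,N}\|_2+\|u_{j,N}\|_\infty\le C_j\Delta/\ell\to0.$$
Since $\omega$ is bounded and vanishes at infinity, $\|u_{j,N}\|_\omega\to0$ as $N\to\infty$.

We now define $r=\sum_jK_ju_{j,N_j}$ inductively, with $N_0=1$. Let $r_{<j}$ be the sum of the first $j-1$ terms, and set $K_j=j(1+\|r_{<j}'\|_\infty)$. Choose $N_j>N_{j-1}$ so large that Eq. (24) holds and
$$\|K_ju_{j,N_j}\|_\omega\le2^{-j},\qquad\|K_ju_{j,N_j}\|_\infty\le2^{-j}N_{j-1}^{-2}.$$
Then $r$ is continuous and supported in $I$, and $\|r\|_\omega\le1$.

At $N=N_j$, Eq. (10) bounds the standard deviation of $S_N(r_{<j})$ by $K_j\Delta/j$. The later terms contribute at most $1/N_j=o(\Delta)$. Thus the law of $(S_N(r)-\langle S_N(r)\rangle)/(K_j\Delta)$ is at $W_2$ distance $o(1)$ from $\pi_j$. In particular $\operatorname{Var}S_N(r)\sim K_j^2\Delta^2$, with $K_j\to\infty$. Passing to a subsequence with $\pi_j\to\pi$ proves the theorem. ∎

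## 6. Anomalous variance at every system size

We prove Theorem 4 with a random test function. Let $\phi_{j,n}(y)=(1-|2^jy-n|)_+$, keeping only those $n$ for which the support lies in $I$. With independent standard Gaussians $Z_{j,n}$, put
$$r=\sum_{j\ge1}j^{-1}2^{-j\gamma}\sum_nZ_{j,n}\phi_{j,n}.$$
Almost surely $\max_n|Z_{j,n}|=O(\sqrt j)$, so a multiple of $r$ lies in $\mathcal C^\gamma$. Variances below are thermal variances at fixed $r$.

Fix $\eta>0$. For each $N$ choose $j$ with $2^{-j}\asymp\tau N^{-1-\eta}$, and let $\mathsf Q$ be the covariance matrix of $(S_N(\phi_{j,n}))_n$. By Eq. (13), $\langle S_N(\phi_{j,n})\rangle\le CN^{-\eta}$. For $h=\sum_nx_n\phi_{j,n}$ we have $h^2\le\sum_nx_n^2\phi_{j,n}$ and $S_N(h)^2\le NS_N(h^2)$. Hence
$$\|\mathsf Q\|\le CN^{1-\eta}.$$
On the other hand, $\sum_n\phi_{j,n}^2\ge1/2$ away from the ends of $I$, and $\sum_n\phi_{j,n}\le1$. Therefore
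$$\operatorname{tr}\mathsf Q\ge\sum_n\langle S_N(\phi_{j,n}^2)\rangle-\sum_n\langle S_N(\phi_{j,n})\rangle^2\ge cN.$$

Let $Z=(Z_{j,n})_n$ and $t=1/(2\|\mathsf Q\|)$. Markov's inequality and the bound $\log(1+x)\ge x/2$ on $[0,1]$ give
$$\mathrm{Prob}\big(Z\cdot\mathsf QZ\le\tfrac14\operatorname{tr}\mathsf Q\big)\le\frac{e^{t\operatorname{tr}\mathsf Q/4}}{\sqrt{\det(1+2t\mathsf Q)}}\le e^{-t\operatorname{tr}\mathsf Q/4}\le e^{-cN^\eta}.\tag{25}$$

Condition on the coefficients at all other levels. Project their centred statistic orthogonally onto the span of the centred $S_N(\phi_{j,n})$. This gives
$$\operatorname{Var}S_N(r)\ge j^{-2}2^{-2j\gamma}\,(Z+x)\cdot\mathsf Q(Z+x),$$
with $x$ independent of $Z$. Anderson's inequality [20] states that translating a symmetric convex set cannot increase its centred Gaussian measure. So the bound in Eq. (25) also holds for $Z+x$.

By the Borel–Cantelli lemma, almost surely and for all large $N$,
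$$\operatorname{Var}S_N(r)\ge c(\log N)^{-2}N^{1-2\gamma\eta}(\tau/N)^{2\gamma}.$$
Letting $\eta\to0$ along a sequence and using Eq. (17) proves Theorem 4. ∎

## 7. Conclusions

For test functions supported in the bulk, the variance formula and Gaussian law of Ref. [1] hold on $H^{s_k}$, and this Sobolev condition cannot be weakened by any vanishing factor. The formula itself gives no sign of the threshold, because it is finite for every bounded function.

The two branches of $s_k$ have different causes. For $k<2$, resonance is limited by the length over which the gas stays crystalline. For $k>2$, the whole bulk is coherent, and the threshold is set by the narrow range in which each particle moves.

Our examples concern typical fluctuations and do not contradict the large deviation functions of Refs. [1, 10]. Indicator functions do not belong to $H^{s_k}$, so our theorems neither prove nor disprove the number variance formula of Ref. [1]. We have not treated test functions that are rough at the edges $\pm l_0$. We also do not know whether the range of $\gamma$ in Theorem 4 is optimal.

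## Appendix A. Rigidity of the gas

We prove Lemma 1. Call an event negligible if its probability is at most $e^{-N^c}$.

*Energy:* The trial configuration $z_i=i$ shows that $\mathcal E^*:=\mathcal E(z^*)\le CN$. By convexity,
$$\mathcal E(z^*+u/2)-\mathcal E^*\le\tfrac12\big(\mathcal E(z^*+u)-\mathcal E^*\big).$$
Exponentiating and integrating over $u$ gives $\langle e^{\Gamma(\mathcal E-\mathcal E^*)/2}\rangle\le2^N$. Hence $\mathcal E-\mathcal E^*\le4\Delta^2$ outside an event of probability $e^{-N}$, and $\langle\mathcal E^n\rangle\le C_nN^n$. All terms of $\mathcal E$ are nonnegative, so the moment bounds follow.

*Confinement:* Forget the ordering and fix $N-1$ particles. The points of $[-N,N]$ at distance at least $1/2$ from all of them form a set of measure at least $N$. Since $k>1$, the energy $z^2/(2N^2)+\sum_jv(|z-z_j|)$ of the remaining particle has average at most $C$ on this set.

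For the minimizer, this gives $|z_i^*|\le KN$ with a constant $K$. For the Gibbs measure, Jensen's inequality bounds the conditional normalization below by $Ne^{-C\Gamma}$. The probability that a given particle has $|z|>KN$ is then at most $e^{C\Gamma}\int_{|y|>K}e^{-\Gamma y^2/2}dy$, which is negligible for large $K$.

*Gaps:* In the variables $(\bar z,g)$ we have $\partial\mathcal E/\partial g_i=P_i-T_i$, where
$$P_i=\frac1{N^3}\sum_{m\le i<n}(z_n-z_m),\qquad T_i=Jk\sum_{m\le i<n}(z_n-z_m)^{-k-1}.$$
The coefficient of $g_j$ in $N^3P_i$ is $\min(i,j)(N-\max(i,j))$. Consequently
$$\frac{cp_i}N\sum_jp_jg_j\le P_i\le\frac{p_i}N\sum_jg_j.\tag{A1}$$
We draw two consequences.

(i) Suppose $\sum_{j\ne i}g_j\le2KN$ and $g_i\le2c_1a_i$. Then $P_i\le Cp_i$ and $T_i\ge Jk(2c_1)^{-k-1}p_i$. For a small constant $c_1$, it follows that $P_i-T_i\le-p_i$.

(ii) Suppose $g_j\ge c_1a_j$ for all $j\ne i$, and $g_i=Ga_i$ with $G\ge1$. Then $P_i\ge cp_i$. Put $q=Np_i$. There are at most $\min(d,q)$ pairs $m\le i<n$ with $n-m=d$, and each satisfies
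$$z_n-z_m\ge a_i(1+d/q)^{-1/(k+1)}\big(G+c_1(d-1)\big).$$
Since $\min(d,q)(1+d/q)\le2d$,
$$T_i\le2Jk\,p_i\sum_{d\ge1}\frac d{(G+c_1(d-1))^{k+1}}\le Cp_iG^{1-k}.$$
Thus $P_i-T_i\ge cp_i$ whenever $G$ exceeds a constant $C_1$.

At $z^*$ we have $P_i=T_i$. Applying (i) and then (ii) gives Eq. (7) there. Equation (A1) then gives $T_i\le Cp_i$, which is the pair-sum bound in Lemma 1.

For the Gibbs measure, condition on all gaps but $g_i$, and translate $g_i$ by $c_1a_i$ in case (i) and by $-a_i$ in case (ii). Under the respective hypotheses on the other gaps, the events $g_i\le c_1a_i$ and $g_i\ge(C_1+1)a_i$ have conditional probability at most $e^{-c\Gamma p_ia_i}$. This is negligible, because
$$\Gamma p_ia_i\ge\beta N^{\frac{2k}{k+2}-\frac k{k+1}}$$
and the exponent is positive. A union bound, first for (i) and then for (ii), gives Eq. (7) outside a negligible event.

*The event $\Omega$:* Define $\Omega$ by Eq. (7) and the condition $\mathcal E-\mathcal E^*\le4\Delta^2$. Let $u=z-z^*$. Bulk gaps stay bounded on the segment from $z^*$ to $z\in\Omega$, so Taylor's formula gives
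$$\frac1{2N^2}\sum_iu_i^2+c\sum_{\rm bulk}(u_{i+1}-u_i)^2\le4\Delta^2.$$
This contains the first bound in Eq. (9). It also shows that some bulk index has $|u_i|\le C\sqrt N\Delta=CR$. By Cauchy–Schwarz, the same then holds for all bulk indices.

*Regularity of the ground state:* Subtract the force balance of particle $i$ from that of particle $i+1$, matching the pair $(i,j)$ with $(i+1,j+1)$. This gives
$$\frac{g_i^*}{N^2}+\sum_{j<N,\ j\ne i}c_{ij}(g_i^*-g_j^*)=|v'(z_{i+1}^*-z_1^*)|+|v'(z_N^*-z_i^*)|,\tag{A2}$$
where
$$c_{ij}=c_{ji}=\int_0^1v''\big(|z_i^*-z_j^*+t(g_i^*-g_j^*)|\big)\,dt.$$
We have $0<c_{ij}\le C|i-j|^{-k-2}$, and $c_{i,i+1}\ge c$ in the bulk.

Choose a cutoff $\eta_i\in[0,1]$ equal to $1$ for $p_i\ge\delta/2$ and to $0$ for $p_i\le\delta/4$, with $|\eta_i-\eta_j|\le C|i-j|/N$. On its support, the right side of Eq. (A2) is $O(N^{-k-1})$. Multiplying by $\eta_i^2g_i^*$ and summing, we obtain
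$$\sum_{i<j}c_{ij}(\eta_ig_i^*-\eta_jg_j^*)^2\le\sum_{i<j}c_{ij}g_i^*g_j^*(\eta_i-\eta_j)^2+CN^{-k}\le\frac C{N^2}\sum_ia_i^2+CN^{-k}.$$
Since $2/(k+1)<1$, we have $\sum a_i^2\le CN$. The nearest-neighbour terms on the left give Eq. (8).

*Limit of the ground state:* By Eq. (8), $|g_i^*-g_j^*|\le C\sqrt{|i-j|/N}$ in the bulk, for every $\delta$. Together with Eq. (7), this gives compactness. Along a subsequence, $z^*_{\lceil tN\rceil}/N$ converges uniformly to some $\tilde Y(t)$. The gaps converge locally uniformly to the continuous function $\tilde Y'(t)\asymp\min(t,1-t)^{-1/(k+1)}$.

Define $\rho$ by $\rho(\tilde Y(t))=1/\tilde Y'(t)$. It is a probability density on an interval, positive inside and vanishing at both ends. As $\bar z^*=0$, we have $P_i=-N^{-2}\sum_{j\le i}z_j^*$. Dominated convergence in $T_i=P_i$ gives
$$Jk\zeta(k)\rho(y)^{k+1}=-\int_{\tilde Y(0)}^yy'\rho(y')\,dy'.$$
Differentiating shows that $J(k+1)\zeta(k)\rho^k+y^2/2$ is constant. Hence $\rho=\rho_0$ and $\tilde Y=Y$ for every convergent subsequence. ∎

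## Appendix B. Variance of rough linear statistics for $1<k<2$

We prove Lemma 2. Put $f(z)=r(z/N)$ and $M^2=\sum_no_n^2$. Since $f$ vanishes outside $NI$, we have $\|f\|_\infty^2\le CNM^2$. All contributions of $\Omega^c$ below are therefore absorbed in $\Gamma M^2$. On $\Omega$, we have $S_N(r)=\sum_{\rm bulk}f(z_i)$.

Let $[g_-,g_+]\subset(0,\infty)$ be a fixed interval containing all $g_i^*$ with $p_i\ge\delta/2$. Choose a smooth even function $\kappa(q)$, equal to $1$ near zero and supported in $|q|\le1/g_+$. Write $f=f^\flat+f^\sharp$, where $f^\flat$ is obtained from $f$ by the Fourier multiplier $\kappa$. We use the envelopes
$$F_0(z)=\int\frac{|f(x)|\,dx}{1+(z-x)^2},\qquad F_1(z)=\sum_n\frac{o_n}{1+(z-n)^2}.$$
They change by bounded factors over bounded distances. For points $t_i$ separated by a fixed positive distance, Cauchy–Schwarz gives
$$\sum_iF_0(t_i)^2\le C\|f\|_2^2,\qquad\sum_iF_1(t_i)^2\le CM^2.\tag{B1}$$
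If a kernel satisfies $|Q(x)|\le C(1+|x|)^{-3}$, then
$$|Q*f|\le CF_0,\qquad\Big|Q*f-f\int Q\Big|\le CF_1.\tag{B2}$$
For the second inequality, bound $|f(z-x)-f(z)|$ by the sum of the $o_n$ with $|z-n|\le|x|+1$.

### B.1. Low frequencies

We use the summation by parts behind the Kusmin–Landau inequality [16]. For $g\in[g_-,g_+]$, let $\Phi_g$ be obtained from $f$ by the smooth multiplier $\kappa(q)\,\mathrm iq/(e^{\mathrm igq}-1)$. Then
$$\Phi_g(z+g)-\Phi_g(z)=(f^\flat)'(z).$$
By Eq. (B2), $|\Phi_g|+|\partial_g\Phi_g|\le CF_0$. Also $|\Phi_g'|\le CF_1$, because the kernel of $\Phi_g'$ has zero integral. For bulk $j$, on $\Omega$, it follows that
$$(f^\flat)'(z_j)=\Phi_{g^*_{j+1}}(z_{j+1})-\Phi_{g_j^*}(z_j)+O\big(F_0(z_j)|g_{j+1}^*-g_j^*|+F_1(z_j)|g_j-g_j^*|\big).$$

Sum this from the first bulk index to a bulk index $m$. The first bulk particle is at distance at least $cN$ from the support of $f$, so its boundary term is $O(N^{-3/2}\|f\|_2)$. By Eqs. (8), (9) and (B1), the partial sums for $F=\sum_{\rm bulk}f^\flat(z_i)$ satisfy
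$$|B_m|\le C\big(F_0(z_{m+1})+N^{-1/2}\|f\|_2+\Delta M\big).$$
At the last bulk index, $B_m=B_N$ and the first term is again $O(N^{-3/2}\|f\|_2)$. The bulk form of Eq. (11) now gives
$$\operatorname{Var}\sum_{\rm bulk}f^\flat(z_i)\le\frac C\Gamma\big(\|f\|_2^2+N\Delta^2M^2\big)=C\big(\Delta^2\|r\|_2^2+\Delta^4M^2\big).\tag{B3}$$
By Eq. (6), $\Delta^4\le C\Gamma$.

### B.2. High frequencies

Let $G$ be obtained from $f$ by the multiplier $(1-\kappa(q))/q^4$. This multiplier vanishes near zero, and it is integrable together with all its derivatives. Its kernel therefore decays rapidly and has zero integral. Thus $G''''=f^\sharp$, and Eq. (B2) gives $|G|+|f^\sharp|\le CF_1$.

Divide the bulk into consecutive groups $\mathcal G_b$ of $\lceil\Gamma\rceil$ indices, the last possibly shorter. Put
$$X_b=\sum_{i\in\mathcal G_b}f^\sharp(z_i),\qquad\tilde X_b=\sum_{i\in\mathcal G_b}G(z_i).$$
Let $e_b^2$ be the sum of $F_1(n)^2$ over the integers within distance $\Gamma$ of $\{z_i^*:i\in\mathcal G_b\}$. These sets of integers have bounded overlap, and $R=o(\Gamma)$. Hence
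$$\sum_be_b^2\le CM^2,\qquad|X_b|+|\tilde X_b|\le C\sqrt\Gamma\,e_b\quad\text{on }\Omega.\tag{B4}$$

To decorrelate distant groups we use a slowly varying translation, an idea familiar from proofs of the absence of crystalline order [17]. Let $|b-b'|\ge2$, and let $d\asymp\Gamma|b-b'|$ be the distance between the two index sets. Define
$$\eta_i=\big(1-\operatorname{dist}(i,\mathcal G_b)/d\big)_+,\qquad D=\sum_i\eta_i\partial_i,\qquad U_j=\Gamma D^j\mathcal E.$$
Then $D^4\tilde X_b=X_b$, while $X_{b'}$ is constant in the direction $\eta$. Four integrations by parts give
$$\langle X_bX_{b'}\rangle=\langle\tilde X_bX_{b'}W\rangle,\qquad W=U_1^4-6U_1^2U_2+3U_2^2+4U_1U_3-U_4.\tag{B5}$$

For $j=2,3,4$ we have $\sum_i|\eta_{i+n}-\eta_i|^j\le2n^jd^{1-j}$. On $\Omega$, $|v^{(j)}(z_{i+n}-z_i)|\le Cn^{-k-j}$. The trap contributes only to $U_2$, and by at most $\Gamma/N\le\Gamma/d$. Summing over $n$ gives
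$$|U_j|\le C\Gamma d^{1-j}\le C(\Gamma/d)^{j/2}\quad\text{on }\Omega,\qquad j=2,3,4.$$
One more integration by parts gives $\langle U_1^4\rangle=3\langle U_1^2U_2\rangle$. By Cauchy–Schwarz, $\langle U_1^4\rangle\le9\langle U_2^2\rangle\le C(\Gamma/d)^2$. Hölder's inequality then yields
$$\langle|W|\rangle\le C(\Gamma/d)^2\le C|b-b'|^{-2}.$$

For $|b-b'|\le1$ we use Eq. (B4) directly. Combining it with Eq. (B5) for the other pairs, we obtain
$$\Big\langle\Big(\sum_bX_b\Big)^2\Big\rangle\le C\Gamma\sum_{b,b'}\frac{e_be_{b'}}{1+|b-b'|^2}\le C\Gamma M^2.$$
Together with Eq. (B3), this proves Eq. (20). ∎
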